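# Score Distillation Denoises at Every Local Minimum, and Without a Bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-step generator distilled from a diffusion model trained on noisy data can be cleaner than its teacher. Chen et al. explained this for isotropic Gaussian data on an $r$-dimensional subspace of $\mathbb R^d$: the global minimizer of the Fisher loss over rank-$r$ linear generators improves the squared Wasserstein error by $(d-r)\sigma^2$. That result needs exact optimization, exact scores, and a linear student of the true rank. We give guarantees for training itself. For any network with a linear output layer of width at most $r$, every local minimizer generates samples exactly on the clean subspace. This holds for arbitrary data on the subspace under the KL loss, and for centered Gaussian data under the Fisher loss, where it can fail for non-Gaussian data. In the model of Chen et al., gradient flow removes the off-subspace noise at average rate $O(r\log d/T)$, however the hidden layers evolve. Finally, a linear student needs no bottleneck. Gradient descent from a small initialization attains the same gain with inexact scores, during a time window whose two endpoints we determine.

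## 1 Introduction

Score distillation [3, 4, 5] turns a diffusion model into a one-step generator. Chen et al. [1] found that it also improves sample quality when the teacher has seen only noisy data. Their Theorem 1 takes clean data $\mathcal N(0,EE^T)$, with $E^TE=I_r$, and shows that the best rank-$r$ linear student is $\mathcal N(0,(1+\sigma^2)EE^T)$. The follow-up [2] extends the linear analysis, for instance to several noise levels. It also treats general corruptions under capacity and optimization assumptions.

These results leave a gap between theory and the algorithm. The loss is nonconvex, students are nonlinear, and the intrinsic dimension is unknown. Moreover, without a rank constraint the global minimizer is the noisy distribution itself. Any gain must then come from the training trajectory.

Our contributions are as follows:

- **Denoising at Every Local Minimum.** Theorem 1 locates the samples of every local minimizer, for arbitrary hidden layers, and classifies the local minimizers of every width $k\ge r$ for linear and fully expressive students. It contains Theorem 1 of [1] as a special case. Proposition 1 shows that the Fisher loss, unlike the KL loss, can have local minima that generate pure noise.
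- **A Rate for Every Architecture.** Theorem 2 is an exact formula for the total off-subspace noise generated during training.
- **Denoising Without a Bottleneck.** Theorem 3 obtains the gain of [1] by gradient descent, for every width $r\le k\le d$, every signal spectrum, and inexact scores. In the model of [1], a suitable iterate is closer to the clean distribution than their optimal student (Corollary 1).

## 2 Background

### 2.1 Diffusion Models

We use the variance-exploding process $x_\tau=x+\sqrt\tau\,\xi$ with $\xi\sim\mathcal N(0,I_d)$. If $x\sim q$, we write $q_\tau$ for the density of $x_\tau$. The noise schedule is any law of $\tau=\sigma_t^2$ on an interval $[\tau_{\min},\tau_{\max}]\subset(0,\infty)$. A diffusion model for $q$ estimates the scores $\nabla\log q_\tau$.

### 2.2 Score Distillation Methods

Given a teacher distribution $p_Y$, the student distribution $q$ is trained on one of

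$$
\mathcal L_{\rm F}(q)=\tfrac12\,\mathbb E_\tau\mathbb E_{q_\tau}|\nabla\log p_{Y,\tau}-\nabla\log q_\tau|^2,
\qquad
\mathcal L_{\rm KL}(q)=\mathbb E_\tau\,\mathrm{KL}(q_\tau\|p_{Y,\tau}).
$$

The first is the idealized loss of SiD [3], and is the loss analyzed in [1] up to the factor $\frac12$. The second underlies DMD [4] and Diff-Instruct [5].

### 2.3 Landscapes and Implicit Regularization

Tyurin [6] proves global convergence for the reverse Fisher divergence when the student is a Gaussian mixture with identity covariances. Critical points of linear networks are understood for the squared loss [7] and the Bures–Wasserstein loss [8]. Zimmermann et al. [9] prove a subspace property of local minima in a shallow teacher–student model. Theorem 1 concerns distillation losses and places no restriction on the hidden layers. The determinant potential in Theorem 2 is familiar from subspace tracking [10].

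The mechanism behind Theorem 3, small initialization with early stopping, is known for matrix factorization with a quadratic loss [11, 12], also under perturbations [13]. We follow the phase structure of these analyses and use a moving signal–residual decomposition in the spirit of [11, 14]. We adapt them to the non-quadratic distillation losses and to score errors.

## 3 Distillation from a Noisy Teacher

**Problem Statement.** The teacher is $p_Y=p_X*\mathcal N(0,\sigma^2I_d)$ with $\sigma>0$. The clean law $p_X$ lives on a subspace $\mathcal E$ with orthonormal basis $E\in\mathbb R^{d\times r}$ and projector $P=EE^T$. Define the off-subspace noise $\mathrm{Off}(q)=\mathbb E_q|(I-P)x|^2$. The cost of every coupling with $p_X$ splits orthogonally, so

$$
W_2^2(q,p_X)=W_2^2(P_\sharp q,p_X)+\mathrm{Off}(q).\tag{1}
$$

For a $k$-dimensional subspace $\mathcal V\supseteq\mathcal E$ with projector $P_{\mathcal V}$, put $p_{\mathcal V}=p_X*\mathcal N(0,\sigma^2P_{\mathcal V})$. By (1),

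$$
W_2^2(p_{\mathcal V},p_X)=W_2^2(p_Y,p_X)-(d-k)\sigma^2.\tag{2}
$$

The optimal student of [1] is $p_{\mathcal E}$.

**Notation.** We write $\|\cdot\|$ for the operator norm and $s_r(\cdot)$ for the $r$-th singular value. With $j=2$ for $\mathcal L_{\rm F}$ and $j=1$ for $\mathcal L_{\rm KL}$, set

$$
h(u)=\mathbb E_\tau(u+\tau)^{-j},\qquad H=h(0),\qquad g(u)=H-h(u).
$$

These functions act on positive semidefinite matrices through their eigenvalues. *Gaussian data* means $p_X=\mathcal N(0,\Sigma_X)$, where $\Sigma_X$ has nonzero eigenvalues $\lambda_1\ge\dots\ge\lambda_r$. In that case we put

$$
S=\Sigma_X+\sigma^2I,\qquad \gamma=g(\lambda_r+\sigma^2),\qquad\gamma_0=g(\sigma^2),\qquad\Delta=\gamma-\gamma_0>0.
$$

## 4 Theory

**Assumption 1 (Low-Dimensional Data).** The law $p_X$ has a finite second moment. The affine hull of its support is the linear subspace $\mathcal E$, and $1\le r<d$.

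**Assumption 2 (Distillation Loss).** Either $\mathcal L=\mathcal L_{\rm KL}$, or $\mathcal L=\mathcal L_{\rm F}$ and the data are Gaussian.

**Assumption 3 (Linear Output Layer).** The generator is $G(z)=W\varphi(z)$. Here $z$ is standard Gaussian, $W\in\mathbb R^{d\times k}$, and $\varphi$ is any measurable map with $\mathbb E|\varphi(z)|^2<\infty$.

The map $\varphi$ stands for all hidden layers. A local minimizer over all weights is in particular a local minimizer in $W$.

**Theorem 1.** *Let Assumptions 1–3 hold. Let $q$ be the law of $G(z)$ and $\mathcal U$ the linear span of its support.*

**(a)** *If $W$ is a local minimizer of $\mathcal L$, then $\mathcal U\subseteq\mathcal E$ or $\mathcal E\subseteq\mathcal U$. In particular, $\mathrm{Off}(q)=0$ if $k\le r$. For $\mathcal L_{\rm KL}$ and $k>r$, we have $\mathrm{Off}(q)\le(k-r)\sigma^2$.*

**(b)** *Let the data be Gaussian, $k\le r$, and $m_2=\|\mathbb E_qxx^T\|$. Suppose that along every unit-speed planar rotation of the output, the loss has first derivative at most $\epsilon_1$ in absolute value and second derivative at least $-\epsilon_2$ at $W$. Then*

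$$
\mathrm{Off}(q)\le k\max\Big\{2\epsilon_2/\Delta,\ \big(2\epsilon_1\sqrt{m_2}/\Delta\big)^{2/3}\Big\}.
$$

**(c)** *Let $r\le k\le d$, and let $\mathcal Q_k$ be the set of laws with finite second moment carried by some $k$-dimensional subspace. The $W_2$-local minimizers of $\mathcal L$ on $\mathcal Q_k$ are exactly the laws $p_{\mathcal V}$ with $\mathcal V\supseteq\mathcal E$ and $\dim\mathcal V=k$. All are global minimizers and have the gain (2). For Gaussian data, the same holds for the local minimizers $W$ of the linear generator $G(z)=Wz$.*

Theorem 1 of [1] is the statement about global minimizers in the last sentence, for $\mathcal L_{\rm F}$, $k=r$ and $\Sigma_X=P$.

*Proof sketch.* The loss is a rotation-invariant functional minus the mean of a strictly convex function of $Px$. If $\mathcal U$ and $\mathcal E$ have a nonzero principal angle, we rotate in its plane. The loss is then strictly concave in the cosine of that angle, which excludes a local minimum. Appendix B.1 gives the full proof.

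The restriction on the Fisher loss in Assumption 2 cannot simply be dropped.

**Proposition 1.** *Let $d\ge2$. For every $\sigma>0$ and every schedule, there is a three-point law $p_X$ on the line $\mathbb Re_1$ such that $w=\sigma e_2$ is a local minimizer of $\mathcal L_{\rm F}$ for $G(z)=wz$, $z\sim\mathcal N(0,1)$.*

We turn to training. First we keep the data model of [1] and their constraint $U^TU=I$ on the output layer, but allow arbitrary hidden layers.

**Theorem 2.** *Let $p_X=\mathcal N(0,\lambda P)$ with $\lambda>0$, let $k\le r$, and use either loss. Let $q_t$ be the law of $U_t\varphi_t(z)$. Suppose $U_t$ follows the gradient flow of the loss on $\{U\in\mathbb R^{d\times k}:U^TU=I_k\}$ with the Euclidean metric. Suppose $\varphi_t$ evolves in any way that keeps $\mathbb E\varphi_t\varphi_t^T$ finite and continuous. If $U_0^TPU_0$ is invertible, then*

$$
\int_0^T\mathrm{Off}(q_t)\,dt=\frac1{2\Delta}\log\frac{\det(U_T^TPU_T)}{\det(U_0^TPU_0)}.
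$$

*For uniformly random $U_0$, this gives*

$$
\mathbb E\,\frac1T\int_0^T\mathrm{Off}(q_t)\,dt\le\frac{k\log(4d)}{2\Delta T}.
$$

By Theorem 1(c), a fully trained student of width $d$ gains nothing. We now show that it passes close to $p_{\mathcal E}$ on the way.

**Assumption 4 (Inexact Gradient Descent).** The data are Gaussian, $G(z)=Wz$ with $r\le k\le d$, and for either loss

$$
W_{n+1}=W_n-\eta\nabla\mathcal L(W_n)+\eta\,\Xi_nW_n,\qquad\|\Xi_n\|\le\delta.
$$

The matrices $\Xi_n\in\mathbb R^{d\times d}$ may depend arbitrarily on the trajectory.

Lemma 4 shows that score errors take this form. It covers nonlinear teacher errors for both losses, and nonlinear fake-score errors for DMD. A linear teacher fitted to $m\ge d$ noisy samples has $\delta=O(\sqrt{d/m})$.

Write $q_n=\mathcal N(0,W_nW_n^T)$, $\varepsilon=\|W_0\|>0$, and $\omega=s_r(E^TW_0)/\varepsilon\le 1$.

**Theorem 3.** *Under Assumption 4, fix $1/\gamma<t_1<t_2<1/\gamma_0$. There are $c,C>0$, depending only on $\lambda_1,\lambda_r,\sigma,t_1,t_2$ and the schedule, such that the following hold if $\eta\le c$ and $\delta+\varepsilon^c\le c\,\omega$.*

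**(a)** *Whenever $t_1\log(1/\varepsilon)\le\eta n\le t_2\log(1/\varepsilon)$,*

$$
W_2(q_n,p_{\mathcal E})\le C\big(\sqrt r\,\delta+\sqrt d\,\varepsilon^c\big).
$$

*Hence $W_2(q_n,p_X)$ is within this amount of $\big(W_2^2(p_Y,p_X)-(d-r)\sigma^2\big)^{1/2}$.*

**(b)** *If $k=r$, the upper limit on $n$ can be dropped. If also $\delta=0$, then $q_n\to p_{\mathcal E}$ geometrically.*

**(c)** *Both endpoints are sharp. Let $\delta=0$. If $t<1/\gamma$ and $\eta n\le t\log(1/\varepsilon)$, then*

$$
W_2(q_n,p_{\mathcal E})\ge\sqrt{\lambda_r+\sigma^2}-\varepsilon^{1-t\gamma}.
$$

*If $t>1/\gamma_0$, $k=d$, $W_0/\varepsilon$ is a fixed invertible matrix, and $\eta$ is small enough, then $W_2(q_n,p_Y)\to0$ as $\varepsilon\to0$, uniformly over $\eta n\ge t\log(1/\varepsilon)$.*

*Proof sketch.* Near the origin, signal directions grow at rate at least $\gamma$ and noise directions at rate $\gamma_0$. Score errors leak signal into the noise directions. We absorb this leak into a tilt of the subspace, which the gap $\Delta$ keeps at size $O(\delta)$. What remains grows at a rate close to $\gamma_0$, so the signal converges first. Appendix B.4 gives the full proof.

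The endpoint $1/\gamma_0$ depends only on $\sigma$ and the schedule, so stopping does not require knowing $r$. Two initializations are of particular interest.

- **Random.** If $W_0$ is a multiple of a standard Gaussian matrix, then $\omega\ge\rho/(3\sqrt{rd})$ with probability at least $1-\rho-e^{-d/2}$ (Lemma 5). With exact scores and a constant step size, accuracy $\rho$ then takes $O(\log(d/\rho))$ steps.
- **From the teacher.** Algorithm 1 of [1] initializes the generator with the teacher's denoiser. At noise level $\tau_0$ and input $\sqrt{\tau_0}z$, this gives $W_0=\sqrt{\tau_0}\,S(S+\tau_0I)^{-1}$. Here $\varepsilon\le(\lambda_1+\sigma^2)/\sqrt{\tau_0}$ and $\omega\ge(\lambda_r+\sigma^2)/(\lambda_1+\sigma^2)$. The theorem applies for large $\tau_0$, and the admissible $\delta$ does not depend on $d$.

The optimal student of [1] retains the error $W_2=\sqrt r(\sqrt{1+\sigma^2}-1)$. Early stopping can remove this too.

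**Corollary 1.** *In Theorem 3, let $\Sigma_X=P$, $k=d$, $\delta=0$ and $W_0=\varepsilon I$. The first iterate with $\|W_n\|\ge1$ satisfies $W_2(q_n,p_X)\le C(\sqrt r\,\eta+\sqrt d\,\varepsilon^c)$.*

## 5 Conclusion

On subspace data, denoising by distillation does not depend on finding a global optimum. A narrow student of any architecture discards the off-subspace noise at every local minimum. A wide linear student achieves the same during an explicit window of training. For non-Gaussian data the choice of loss matters: the KL loss keeps the first guarantee and the Fisher loss can lose it.

# Appendix

## A Discussions and Limitations

**Error Within the Subspace.** For a fixed architecture, Theorems 1(a), 1(b) and 2 control the second term of (1), which accounts for the whole gain in [1]. The first term depends on what the hidden layers can express. Theorem 1(c) determines it for linear and fully expressive students. For a finite nonlinear network, local minimality in the weights need not imply $W_2$-local minimality on $\mathcal Q_k$.

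**Scope of the Dynamics.** Theorem 3 concerns linear students and population gradients. Its initialization is polynomially small, with an exponent that depends on the spectrum and the schedule. We do not analyze minibatch noise or the practical surrogate gradient of SiD.

**Scope of the Model.** As in the theorem of [1], the objective makes no correction for $\sigma$. We do not treat curved supports, or convolutional output layers, which are not closed under rotation.

## B Proofs

We begin with five lemmas. Let $\hat g(u)=\int_0^ug$.

**Lemma 1.** *The function $g$ is concave, with $g(0)=0$, $g'>0$ and $g<H$. For $M,M'\succeq0$ we have $\|g(M)-g(M')\|\le g'(0)\|M-M'\|$, and likewise in Frobenius norm. If $\eta\le1/(3H)$, then $f(s)=s(1-\eta g(s^2))$ is increasing on $[0,\infty)$.*

*Proof.* The scalar properties follow from the definition. The resolvent identity gives $\|(M+\tau I)^{-j}-(M'+\tau I)^{-j}\|\le j\tau^{-j-1}\|M-M'\|$ in both norms. Concavity gives $ug'(u)\le g(u)$, so $f'>1-3\eta H\ge0$. ∎

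**Lemma 2.** *Under Assumptions 1 and 2, every $q$ with finite second moment satisfies*

$$
\mathcal L(q)=\mathcal I(q)+\tfrac12h(\sigma^2)\,\mathbb E_q|x|^2-\mathbb E_q\Psi(Px).
$$

*Here $\mathcal I$ is finite and invariant under orthogonal maps, and $\Psi$ is strictly convex on $\mathcal E$ with at most quadratic growth. For $\mathcal L_{\rm KL}$, $\mathcal I(q)=\mathrm{const}-\mathbb E_\tau\mathrm{Ent}(q_\tau)$, where $\mathrm{Ent}$ is differential entropy.*

*For Gaussian data one can take $\Psi(x)=\frac12x^T(g(S)-\gamma_0I)x$. If moreover $q=\mathcal N(0,\Sigma)$ with $\Sigma=WW^T$, then*

$$
\mathcal L=\tfrac12\operatorname{tr}\big(\hat g(\Sigma)-g(S)\Sigma\big)+\mathrm{const},\qquad\nabla_W\mathcal L=(g(\Sigma)-g(S))W.\tag{3}
$$

*Proof.* Put $\beta=\sigma^2+\tau$. Then

$$
\log p_{Y,\tau}(y)=\mathrm{const}-\frac{|y|^2}{2\beta}+\Lambda_\beta(Py),\qquad\Lambda_\beta(y)=\log\mathbb E_{X\sim p_X}e^{(y\cdot X-|X|^2/2)/\beta}.\tag{4}
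$$

The Hessian of $\Lambda_\beta$ is $\beta^{-2}$ times the covariance of a law equivalent to $p_X$, so it is positive definite on $\mathcal E$. Also $\Lambda_\beta(y)\le|y|^2/(2\beta)$, and Jensen's inequality gives an affine lower bound. Substituting (4) into the KL divergence proves that case, with $\Psi(x)=\mathbb E_{\tau,\xi}\Lambda_\beta(x+\sqrt\tau P\xi)$.

For Gaussian data write $S_\tau=S+\tau I$. From $\nabla\log q_\tau(x_\tau)=-\mathbb E[\xi\mid x_\tau]/\sqrt\tau$ we get $\mathbb E[x_\tau\nabla\log q_\tau(x_\tau)^T]=-I$ and $\mathbb E|\nabla\log q_\tau|^2\le d/\tau$. Therefore

$$
\begin{aligned}
\mathcal L_{\rm F}&=\tfrac12\mathbb E[x^TS_\tau^{-2}x]+\tfrac12\mathbb E|\nabla\log q_\tau(x_\tau)|^2+\mathrm{const},\\
\mathcal L_{\rm KL}&=\tfrac12\mathbb E[x^TS_\tau^{-1}x]-\mathbb E_\tau\mathrm{Ent}(q_\tau)+\mathrm{const}.
\end{aligned}
$$

In both cases the first term is $\frac12\mathbb E_q[x^Th(S)x]$. We have $h(S)=h(\sigma^2)I-(g(S)-\gamma_0I)$, and $g(S)-\gamma_0I$ vanishes on $\mathcal E^\perp$ and is at least $\Delta$ on $\mathcal E$.

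For Gaussian $q$, the second terms are $\frac12\mathbb E_\tau\operatorname{tr}(\Sigma+\tau I)^{-1}$ and $-\frac12\mathbb E_\tau\log\det(\Sigma+\tau I)$, up to constants. This gives (3). ∎

**Lemma 3.** *Let $M,M'$ be symmetric with spectra in $[0,b]$. The quantities*

$$
\operatorname{tr}\big(\hat g(M)-\hat g(M')-g(M')(M-M')\big),\qquad\|M-M'\|_F^2,\qquad\|g(M)-g(M')\|_F^2
$$

*agree up to factors depending only on $g'(0)$ and $g'(b)$. If $M'\succeq aI$ with $a>0$, then $\|M^{1/2}-M'^{1/2}\|_F\le a^{-1/2}\|M-M'\|_F$.*

*Proof.* Take orthonormal eigenbases with eigenpairs $(\mu_i,u_i)$ and $(\mu'_l,u'_l)$. Each trace or squared norm above equals $\sum_{i,l}(u_i\cdot u_l')^2$ times the same expression in the scalars $\mu_i,\mu_l'$. The scalar claims follow from $g'(b)\le g'\le g'(0)$ and $|\sqrt\mu-\sqrt{\mu'}|\le|\mu-\mu'|/\sqrt{\mu'}$. ∎

**Lemma 4.** *Let the data be Gaussian and $x_\tau=Wz+\sqrt\tau\xi$. Each of the following gradients equals $\nabla\mathcal L(W)-\Xi W$.*

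1. *The DMD gradient $\mathbb E[(s_{\rm fake}-s_{\rm teacher})(x_\tau)z^T]$, when the score difference has error $e_\tau(\cdot)$. Here $\|\Xi\|\le\mathbb E_\tau\big[\tau^{-1/2}\|\mathbb E\,e_\tau(x_\tau)e_\tau(x_\tau)^T\|^{1/2}\big]$.*
2. *The gradient of $\mathcal L_{\rm F}$, when the teacher score has a measurable error $e_\tau(\cdot)$ of polynomial growth, uniformly in $\tau$. Here $\|\Xi\|\le C(\zeta^2+\sqrt d\,\zeta)$, where $\zeta^4=\sup_\tau\mathbb E|e_\tau(x_\tau)|^4$ and $C$ depends only on the schedule and a bound on $\|W\|$.*
3. *The gradient of either loss for the teacher $\mathcal N(0,\hat S)$. Here $\|\Xi\|\le g'(0)\|\hat S-S\|$.*

*Proof.* Put $\Sigma=WW^T$ and $\Sigma_\tau=\Sigma+\tau I$.

(1) Since $\mathbb E[z^T\mid x_\tau]=x_\tau^T\Sigma_\tau^{-1}W$, we can take $\Xi=-\mathbb E[e_\tau(x_\tau)x_\tau^T\Sigma_\tau^{-1}]$. The vector $\Sigma_\tau^{-1}x_\tau$ has covariance at most $I/\tau$, so Cauchy–Schwarz gives the bound.

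(2) The error adds to the loss the term $\mathcal R(\Sigma)=\mathbb E\,\phi_\tau(x_\tau)$, where $\phi_\tau(x)=\frac12|e_\tau(x)|^2+e_\tau(x)\cdot(\Sigma_\tau^{-1}-S_\tau^{-1})x$. Thus $\Xi=-2\nabla\mathcal R$, which is symmetric. Let $v$ be a unit vector and $w=\Sigma_\tau^{-1}v$. Differentiating the Gaussian density and $\Sigma_\tau^{-1}$ in the direction $vv^T$ gives

$$
v^T\nabla\mathcal R\,v=\tfrac12\mathbb E\big[\phi_\tau(x_\tau)\big((w\cdot x_\tau)^2-w\cdot v\big)\big]-\mathbb E\big[(e_\tau(x_\tau)\cdot w)(w\cdot x_\tau)\big].
$$

Both $|w|$ and $\operatorname{Var}(w\cdot x_\tau)=w\cdot v$ are at most $1/\tau$. Hölder's inequality gives $\|\phi_\tau\|_{L^2}\le C(\zeta^2+\sqrt d\zeta)$, and the bound follows.

(3) By (3), $\Xi=g(\hat S)-g(S)$. Apply Lemma 1. ∎

**Lemma 5** (see [15])**.** *An $r\times r$ standard Gaussian matrix has least singular value at least $\rho/\sqrt r$ with probability at least $1-\rho$. For an $m\times k$ standard Gaussian matrix with $m\ge k$, each of $s_1\le\sqrt m+\sqrt k+u$ and $s_k\ge\sqrt m-\sqrt k-u$ holds with probability at least $1-e^{-u^2/2}$.*

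This gives the bound on $\omega$ in Section 4. It also gives $\|\hat S-S\|\le8\|S\|\sqrt{d/m}$, with probability at least $1-2e^{-d/2}$, for the empirical second moment $\hat S$ of $m\ge d$ noisy samples.

### B.1 Proof of Theorem 1

**Rotating one principal angle:** The singular value decomposition gives $\min(\dim\mathcal U,r)$ pairs of vectors $a_i\in\mathcal U$, $b_i\in\mathcal E$ and angles $\theta_i\in[0,\pi/2]$. Each family is orthonormal, and

$$
Pa_i=\cos\theta_i\,b_i,\qquad P_{\mathcal U}b_i=\cos\theta_i\,a_i.
$$

One subspace contains the other exactly when all the angles vanish.

Suppose a pair $(a,b)$ has angle $\theta>0$. Then $v=(a-\cos\theta\,b)/\sin\theta$ is a unit vector orthogonal to $\mathcal E$. For $x\in\mathcal U$,

$$
b\cdot x=(a\cdot x)\cos\theta,\qquad v\cdot x=(a\cdot x)\sin\theta.
$$

Let $O_t$ rotate the plane of $b$ and $v$ through the angle $t$, moving $a$ toward $b$. For $x\in\mathcal U$,

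$$
PO_tx=Px+\big(\cos(\theta-t)-\cos\theta\big)(a\cdot x)\,b.
$$

By Lemma 2, the loss $\ell(t)$ of $O_tW$ is

$$
\ell(t)=\mathrm{const}-F(\cos(\theta-t)),\qquad F(s)=\mathbb E_q\Psi\big(Px+(s-\cos\theta)(a\cdot x)b\big).\tag{5}
$$

Since $a\in\mathcal U$, we have $a\cdot x\ne0$ with positive probability, so $F$ is strictly convex. Since $\sin\theta>0$, the map $t\mapsto\cos(\theta-t)$ is a local homeomorphism at $0$. A strictly convex function on $\mathbb R$ has no local maximum, so $t=0$ is not a local minimum of $\ell$.

This proves the inclusion in (a). If $k\le r$, then $\dim\mathcal U\le r$, and either inclusion gives $\mathcal U\subseteq\mathcal E$.

**Wide output layers:** Let $\mathcal L=\mathcal L_{\rm KL}$, let $v\perp\mathcal E$ be a unit vector, and put $u=\mathbb E_q(v\cdot x)^2$. For $0<s<1$, let $q^s$ be the law of $x^s=(I-(1-s)vv^T)x$.

Set $y=\sqrt{1-s^2}\,(v\cdot x)+\sqrt\tau\xi'$, with $\xi'$ an independent standard Gaussian. A rotation of the pair $(v\cdot x_\tau^s,y)$ turns $(x^s_\tau,y)$ into $x$ plus $\mathcal N(0,\tau I)$ noise, together with an independent pure-noise coordinate. The chain rule for mutual information gives

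$$
\mathrm{Ent}(q_\tau)-\mathrm{Ent}(q^s_\tau)=I(x;y\mid x^s_\tau)\le\tfrac12\log\Big(1+\frac{(1-s^2)u}{s^2u+\tau}\Big)=\tfrac12\log\frac{u+\tau}{s^2u+\tau}.
$$

The inequality is the Gaussian maximum-entropy bound. It uses that the best linear predictor of $v\cdot x$ from $v\cdot x_\tau^s$ has mean squared error $u\tau/(s^2u+\tau)$.

Since $Px^s=Px$, Lemma 2 yields

$$
\mathcal L(q^s)-\mathcal L(q)\le\tfrac12\int_{s^2u}^u\big(h(w)-h(\sigma^2)\big)\,dw.
$$

If $u>\sigma^2$, this is negative for all $s$ close to $1$. So at a local minimizer, $u\le\sigma^2$ for every such $v$. By the inclusion, $(I-P)\mathcal U$ has dimension at most $k-r$. Summing over an orthonormal basis of it completes (a).

**Approximate stationarity:** For Gaussian data, $F$ is quadratic with $F''\ge\Delta\,\mathbb E(a\cdot x)^2$. Let $v$ be as in the first step and $u=\mathbb E(v\cdot x)^2$. Differentiating (5) gives

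$$
\ell''(0)+\cot\theta\;\ell'(0)=-F''\sin^2\theta\le-\Delta u.
$$

Also $0<u\le m_2\sin^2\theta$, so $\cot\theta\le\sqrt{m_2/u}$. Hence $\Delta u\le\epsilon_2+\epsilon_1\sqrt{m_2/u}$, and $u$ is at most the maximum in (b).

When $k\le r$, the $a_i$ span $\mathcal U$. The vectors $v_i$ with $\theta_i>0$ are then an orthonormal basis of $(I-P)\mathcal U$. Summing over them proves (b).

**Form of minimizers:** Let $q$ be carried by a $k$-dimensional $\mathcal V\supseteq\mathcal E$. Both $q_\tau$ and $p_{Y,\tau}$ are products over $\mathcal V\oplus\mathcal V^\perp$, and both divergences are additive over products. Thus

$$
\mathcal L(q)=(d-k)L_0+\mathcal D_{\mathcal V}(q).\tag{6}
$$

Here $L_0$ is the averaged divergence of $\mathcal N(0,\tau)$ from $\mathcal N(0,\sigma^2+\tau)$, and $\mathcal D_{\mathcal V}\ge0$ is the distillation loss inside $\mathcal V$ with teacher $p_{\mathcal V}$. Gaussian convolution is injective, so $\mathcal D_{\mathcal V}$ vanishes only at $p_{\mathcal V}$. It is convex under mixtures, because $\rho\log\rho$ and $|\nabla\rho-\rho s|^2/\rho$ are convex in $(\rho,\nabla\rho)$ for any fixed vector $s$.

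Let $q$ be a local minimizer on $\mathcal Q_k$. Rotations are $W_2$-continuous, so by the first step $q$ is carried by such a $\mathcal V$. The path $(1-t)q+tp_{\mathcal V}$ is $W_2$-continuous in $\mathcal Q_k$, and along it $\mathcal D_{\mathcal V}\le(1-t)\mathcal D_{\mathcal V}(q)$. Hence $q=p_{\mathcal V}$.

Conversely, take any $q\in\mathcal Q_k$ and minimize the continuous function $O\mapsto\mathcal L(O_\sharp q)$ over the orthogonal group. By the first step, (6) applies to the minimizer. So $\mathcal L(q)\ge(d-k)L_0$, and every $p_{\mathcal V}$ is a global minimizer.

For linear generators and Gaussian data, repeat the argument among the centered Gaussians in $\mathcal Q_k$. Replace mixtures by segments of covariances, along which (3) is convex. A local minimizer in $W$ is a $W_2$-local minimizer in this class, because

$$
W_2\big(\mathcal N(0,WW^T),\mathcal N(0,W'W'^T)\big)=\min_{O^TO=I_k}\|W-W'O\|_F.\qquad∎
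$$

### B.2 Proof of Proposition 1

Fix $a>\sqrt2(\sigma^2+\tau_{\max})/\sigma$, and let $p_X=(1-\alpha)\delta_0+\frac\alpha2(\delta_{ae_1}+\delta_{-ae_1})$ with $0<\alpha\le\frac12$. By (4), the teacher score is $-y/\beta+\Lambda'(y_1)e_1$, where

$$
\Lambda=\log(1-\alpha+\alpha\chi),\qquad\chi(y_1)=e^{-a^2/(2\beta)}\cosh(ay_1/\beta).
$$

Expanding the square and integrating by parts gives

$$
\mathcal L_{\rm F}(w)=\mathcal L^0(w)+\mathbb E_\tau F_\tau(w_1^2+\tau),\qquad F_\tau(v)=\mathbb E_{y\sim\mathcal N(0,v)}\big[(1-v/\beta)\Lambda''(y)+\tfrac12\Lambda'(y)^2\big].
$$

Here $\mathcal L^0$ is the Fisher loss for the teacher $\mathcal N(0,\sigma^2I)$. By (3), it is minimized when $|w|=\sigma$.

Uniformly in $\tau$, both $\Lambda''-\alpha\chi''$ and $\Lambda'^2$ are $O(\alpha^2e^{C|y|})$. Their Gaussian means are therefore $O(\alpha^2)$. So are the $v$-derivatives of these means, as one sees by differentiating the density. Since $\mathbb E\chi''=\frac{a^2}{\beta^2}\exp\big(-\frac{a^2}{2\beta}+\frac{a^2v}{2\beta^2}\big)$, we obtain

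$$
F_\tau'(\tau)=\alpha\,\frac{a^2}{\beta^3}\,e^{-a^2\sigma^2/(2\beta^2)}\Big(\frac{a^2\sigma^2}{2\beta^2}-1\Big)+O(\alpha^2).
$$

For small $\alpha$ this is positive, uniformly in $\tau$. So the second term of the loss has a local minimum at $w_1=0$, and $w=\sigma e_2$ locally minimizes both terms. ∎

### B.3 Proof of Theorem 2

Put $Q=\mathbb E\varphi_t\varphi_t^T$ and $M=U^TPU$. Any two matrices with $U^TU=I_k$ differ by an orthogonal map of $\mathbb R^d$. By Lemma 2, the loss on this manifold is therefore $-\frac\Delta2\operatorname{tr}(MQ)$ plus a term independent of $U$. Projecting the negative gradient onto the tangent space gives

$$
\dot U=\Delta\big(PUQ-\tfrac12U(MQ+QM)\big).
$$

While $M$ is invertible,

$$
\frac d{dt}\log\det M=2\operatorname{tr}(M^{-1}U^TP\dot U)=2\Delta\operatorname{tr}((I-M)Q)=2\Delta\,\mathrm{Off}(q_t).
$$

This is nonnegative, so $M$ stays invertible. Integrating proves the identity.

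For the rate, note that $\det M\le1$. Write $U_0=Y(Y^TY)^{-1/2}$ with $Y$ a $d\times k$ standard Gaussian matrix, so that $\det M_0=\det(Y^TPY)/\det(Y^TY)$. The Hadamard and Jensen inequalities give $\mathbb E\log\det(Y^TY)\le k\log d$. By Gram–Schmidt, $\det(Y^TPY)$ is a product of $\chi^2$ variables with $r,\dots,r-k+1$ degrees of freedom. Each has expected logarithm at least $\mathbb E\log\chi_1^2=-1.27\ldots>-\log4$. Hence $\mathbb E\log(1/\det M_0)\le k\log(4d)$. ∎

### B.4 Proof of Theorem 3 and Corollary 1

Choose $\kappa>0$ with $t_1(\gamma-4\kappa)>1$ and $\nu:=1-t_2(\gamma_0+\kappa)>0$. Then $\gamma-4\kappa>\gamma_0+\kappa$. Fix $t_0$ with $1/(\gamma-4\kappa)<t_0<t_1$.

The constants $C$ and $O(\cdot)$ below depend only on the parameters listed in the theorem, and not on $c$. We choose $c\le\nu$ last. Every smallness requirement is met by decreasing $c$, since $\eta$, $\delta/\omega$ and $\varepsilon^c/\omega$ are at most $c$.

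Use coordinates adapted to $\mathcal E\oplus\mathcal E^\perp$. Then $S=\operatorname{diag}(S_1,\sigma^2I)$ and $\Gamma:=g(S)=\operatorname{diag}(\Gamma_1,\gamma_0I)$, with $\Gamma_1\succeq\gamma I$. We drop the index $n$ and mark step $n+1$ by $+$. By (3),

$$
W_+=(I+\eta\Theta)W,\qquad\Theta=\Gamma-g(WW^T)+\Xi,\qquad\|\Theta\|\le2H.
$$

Write $W=\binom AN$ with $A\in\mathbb R^{r\times k}$. Put $K=g(W^TW)$, so that $g(WW^T)W=WK$.

**Boundedness:** Let $B^2=\lambda_1+\sigma^2+1$. The singular values of $W-\eta WK$ are the images under $f$ of those of $W$. If $\|W\|\le B$, Lemma 1 gives

$$
\|W_+\|\le B\big(1-\eta g(B^2)+\eta g(\lambda_1+\sigma^2)+\eta\delta\big)\le B.
$$

So $\|W_n\|\le B$ for all $n$.

**Tilt and residual:** We construct $Z_n,R_n$ with $N_n=Z_nA_n+R_n$, starting from $Z_0=0$ and $R_0=N_0$, such that

$$
\|Z_n\|\le8\delta/\Delta\le1,\qquad\|R_{n+1}\|\le\big(1+\eta(\gamma_0+\kappa-\lambda_{\min}(K_n))\big)\|R_n\|.\tag{7}
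$$

Given $Z$ and $R$, put $L=(-Z\ \ I)$. Then $LW=R$ and $W=\binom IZA+\binom0IR$. Define

$$
J=I+\eta(\Theta_{11}+\Theta_{12}Z),\qquad F=-Z(\Gamma_1-\gamma_0I)+L\Xi\tbinom IZ.
$$

Using $L\Gamma W=-Z(\Gamma_1-\gamma_0I)A+\gamma_0R$ and $Lg(WW^T)W=RK$, we find

$$
A_+=JA+\eta\Theta_{12}R,\tag{8}
$$

$$
N_+-ZA_+=R\big((1+\eta\gamma_0)I-\eta K\big)+\eta L\Xi\tbinom0IR+\eta FA.
$$

Since $\|J-I\|\le4\eta H$, the matrix $J$ is invertible and $\|J^{-1}-I\|\le8\eta H$. Substitute $A=J^{-1}(A_+-\eta\Theta_{12}R)$ in the last term. This gives $N_+=Z_+A_++R_+$ with

$$
Z_+=Z+\eta FJ^{-1},
$$

$$
R_+=R\big((1+\eta\gamma_0)I-\eta K\big)+\eta\Big(L\Xi\tbinom0I-\eta FJ^{-1}\Theta_{12}\Big)R.
$$

Now $\|F\|\le H\|Z\|+2\delta$. For small $\eta$,

$$
\|Z_+\|\le(1-\eta\Delta)\|Z\|+2\eta\delta+8\eta^2H(H\|Z\|+2\delta)\le(1-\eta\Delta/2)\|Z\|+4\eta\delta\le8\delta/\Delta.
$$

The matrix $(1+\eta\gamma_0)I-\eta K$ is positive semidefinite. The second term of $R_+$ has norm $O(\eta\delta)\|R\|\le\eta\kappa\|R\|$. This proves (7). In particular,

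$$
\|R_n\|\le\varepsilon\exp\big((\gamma_0+\kappa)\eta n\big).\tag{9}
$$

Call $n$ *good* if $\|R_i\|\le\varepsilon^\nu$ for all $i\le n$. By (9), every $n$ with $\eta n\le t_2\log(1/\varepsilon)$ is good.

**Growth of the signal:** Put $\zeta=\delta+\varepsilon^\nu\le c\omega$. At a good step $\|N\|=O(\zeta)$, so Lemma 1 gives $g(WW^T)=\operatorname{diag}(g(AA^T),0)+O(\zeta)$. Thus (8) reads

$$
A_+=\big(I+\eta(\Gamma_1-g(AA^T)+X)\big)A+\eta Y,\qquad\|X\|\le C\zeta,\quad\|Y\|\le C\zeta\|R\|.\tag{10}
$$

With $T=I-\eta g(AA^T)$, the first term equals $(I+\eta(\Gamma_1+X)T^{-1})\,TA$. Its left factor is within $O(\eta(\eta+\zeta))$ of $I+\eta\Gamma_1$, and $s_r(TA)=f(s_r(A))$. Therefore

$$
s_r(A_+)\ge\big(1+\eta(\gamma-\kappa/2)\big)f(s_r(A))-\eta\|Y\|.\tag{11}
$$

Define $0<\underline s<\bar s$ by $g(\underline s^2)=\kappa$ and $g(\bar s^2)=\gamma-3\kappa$. Consider the sequence

$$
\ell_0=\omega\varepsilon,\qquad\ell_{n+1}=\min\big\{\bar s,\ \ell_n\big(1+\eta(\gamma-2\kappa-g(\ell_n^2))\big)\big\}.
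$$

Its growth factor is always at least $1+\eta\kappa$. While $\ell_n\le\underline s$, the factor is at least $\exp(\eta(\gamma-4\kappa))$. By (9), $\ell_n\ge\min\{\underline s,\omega\|R_n\|\}$. Since $\zeta\le c\omega$, it follows that $\|Y\|\le\kappa\ell_n$ at good steps.

If $n$ is good and $s_r(A_n)\ge\ell_n$, then (11) and the monotonicity of $f$ give

$$
s_r(A_{n+1})\ge\ell_n\big(1+\eta(\gamma-\tfrac32\kappa-g(\ell_n^2))-\eta^2H^2\big)\ge\ell_{n+1}.
$$

By induction, $s_r(A_n)\ge\ell_n$ at every good step.

The sequence $\ell_n$ reaches $\bar s$ by the time $\eta n=\log(1/(\omega\varepsilon))/(\gamma-4\kappa)+O(1)$. Our hypothesis gives $\log(1/\omega)\le c\log(1/\varepsilon)$ and $\log(1/\varepsilon)\ge c^{-1}\log(1/c)$. So for small $c$, the step $n_0=\lceil t_0\log(1/\varepsilon)/\eta\rceil$ is good, and

$$
s_r(A_n)\ge\bar s\qquad\text{for all good }n\ge n_0.\tag{12}
$$

**Convergence of the signal:** Let

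$$
\Phi(A)=\tfrac12\operatorname{tr}\big(\hat g(AA^T)-\hat g(S_1)-\Gamma_1(AA^T-S_1)\big).
$$

Then $\nabla\Phi=(g(AA^T)-\Gamma_1)A$. By Lemma 1, this gradient is $C$-Lipschitz in Frobenius norm on the convex set $\{\|A\|\le B\}$. On the same set $\Phi\le Cr$. At good steps $n\ge n_0$, Lemma 3 and (12) give

$$
\|\nabla\Phi\|_F^2\ge\bar s^2\|g(AA^T)-\Gamma_1\|_F^2\ge2\mu\Phi
$$

for a constant $\mu>0$. By (10), $A_+=A-\eta\nabla\Phi+\eta D$ with $\|D\|_F\le C\sqrt r\zeta$. For $C\eta\le1$, smoothness gives

$$
\Phi(A_+)\le\Phi(A)-\tfrac\eta2\|\nabla\Phi\|_F^2+\tfrac\eta2\|D\|_F^2\le(1-\eta\mu)\Phi(A)+C\eta r\zeta^2.\tag{13}
$$

Iterating from $n_0$, every good $n$ with $\eta n\ge t_1\log(1/\varepsilon)$ has $\Phi(A_n)\le Cr(\varepsilon^{\mu(t_1-t_0)}+\zeta^2)$. Take $c\le\mu(t_1-t_0)/2$. Lemma 3 then yields

$$
\|A_nA_n^T-S_1\|_F\le C\sqrt r\,(\delta+\varepsilon^c).\tag{14}
$$

**Wasserstein estimate:** We have $p_{\mathcal E}=\mathcal N(0,\operatorname{diag}(S_1,0))$. First couple $Wz$ with $(Az,0)$, and then couple the two Gaussians on $\mathcal E$ through their square roots. This gives

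$$
W_2(q_n,p_{\mathcal E})\le\|N_n\|_F+\|(A_nA_n^T)^{1/2}-S_1^{1/2}\|_F.\tag{15}
$$

Also $\|N_n\|_F\le\sqrt rB\|Z_n\|+\sqrt d\,\|R_n\|$. Part (a) now follows from (7), (14), Lemma 3 and (2).

**Exact width:** If $k=r$, then $A$ is square. At good steps $n\ge n_0$ we have $W^TW\succeq A^TA\succeq\bar s^2I$, so $\lambda_{\min}(K)\ge\gamma-3\kappa\ge\gamma_0+2\kappa$. By (7), $\|R_{n+1}\|\le(1-\eta\kappa)\|R_n\|$. Hence every $n$ is good, and (a) needs no upper limit.

If also $\delta=0$, then $Z_n=0$, and (10) and (13) hold with $\|R_n\|$ in place of $\zeta$. Both terms of (15) then decay geometrically. This proves (b).

**Sharpness:** Let $\delta=0$, and let $v$ be a unit eigenvector of $S$ with eigenvalue $\lambda_r+\sigma^2$. Then $v^TW_+=v^TW((1+\eta\gamma)I-\eta K)$, so $|v^TW_n|\le\varepsilon\exp(\gamma\eta n)$. Projecting $q_n$ and $p_{\mathcal E}$ onto $v$ gives the first claim of (c).

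The proofs of (a) and (b) also allow $\sigma=0$ and $r=d$, with $t_2>t_1$ arbitrary and the blocks $N,Z,R$ empty. Regard $S$ as a noiseless covariance of rank $d$, whose least eigenvalue is $\sigma^2$. This leaves the iteration unchanged, replaces $\gamma$ by $g(\sigma^2)$, and replaces $p_{\mathcal E}$ by $p_Y$. Part (b) with $t_1=t$ gives the second claim of (c). ∎

**Proof of Corollary 1.** By induction, $W_n=\alpha_nP+\alpha_n'(I-P)$ with $\alpha_n,\alpha_n'>0$ and $\alpha_{n+1}\le(1+\eta H)\alpha_n$. Since $Z_n=0$, we have $\alpha_n'=\|R_n\|\le\varepsilon^c<1$ at good steps.

For small $c$ the window in (a) contains an integer. There, (14) gives $|\alpha_n^2-1-\sigma^2|\le C\varepsilon^c<\sigma^2$, so $\alpha_n>1$. The first $n$ with $\|W_n\|\ge1$ is therefore good and has $1\le\alpha_n\le1+\eta H$. At that step,

$$
W_2^2(q_n,p_X)=r(\alpha_n-1)^2+(d-r)\alpha_n'^2\le r\eta^2H^2+d\,\varepsilon^{2c}.\qquad∎
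$$
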